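# Risk-Level Dynamic Programming for MDPs: Existence and Size of Exact Decompositions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to minimize a static risk measure of the total cost in a finite Markov Decision Process (MDP) is to add to the state a risk level updated by a maximizing opponent. For Conditional Value-at-Risk (CVaR), the usual equations of this type are known to give wrong values. We determine the law-invariant convex risk measures for which some equations of this type give the right ones, for finite horizons and nonrandomized policies. The initial level is fixed and the opponent's available moves depend only on one-step data, but the set of levels is arbitrary.

If next-stage values are combined monotonically and the last-step criteria are quasiconvex in the costs, then exact equations exist if and only if the risk measure is a shortfall risk measure. The coherent ones are the expectiles and the worst case. If the combination rules and last-step criteria are also convex, as in a robust MDP, only the entropic measures, the mean, and the worst case remain.

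Without these monotonicity and convexity assumptions on the equations, every non-shortfall measure needs $2^{\Omega(1/\sqrt\varepsilon)}$ levels for accuracy $\varepsilon$, already on two-step problems with bounded costs. For a shortfall measure with a finite loss function, $O(1/\varepsilon)$ levels suffice. The exponent $1/2$ is optimal, and for CVaR the answer is $2^{\Theta(1/\varepsilon)}$.

## 1. INTRODUCTION

Risk-averse control of an MDP often means minimizing a risk measure of the total cost. Such a criterion rarely satisfies a Bellman equation on the original state space, and there are two ways to enlarge this space. The primal approach [1, 2] records the accumulated cost and, for CVaR, ends with a minimization over an auxiliary parameter. The dual approach, based on the decomposition theorem of Pflug and Pichler [16], records a risk level that is known initially and is then updated by nature. Chow et al. [4] wrote dual equations for CVaR. Ding and Feinberg [6] treated them as a stochastic game and constructed policies that do not observe nature's moves.

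Hau et al. [11] showed that these equations can miss the optimal CVaR. Thus the identification of the game value with the optimal CVaR in [4] and [6, Theorem 2.1] does not hold. The game value is a lower bound, which is studied in [7]. Hau et al. also refuted a decomposition proposed for Entropic Value-at-Risk, and proved a risk-level recursion for Value-at-Risk that originates in [14]. Godbout and Durand [9] traced the failure for CVaR to inconsistent constraints on risk levels.

These results concern particular equations for particular risk measures. General characterizations are known when the state is not augmented, and they lead to the entropic measures [12, 15]. This leaves two questions. Can a richer risk state or a different equation repair the dual approach for CVaR? For which risk measures can the approach work at all? This paper answers both questions for the class of equations defined in Section 2.

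By a *risk measure* we mean a real function $\rho$ of finitely valued random costs on an atomless probability space that depends only on the law, is monotone and convex, and satisfies $\rho(0)=0$ and $\rho(Z+u)=\rho(Z)+u$ for constants $u$. It is 1-Lipschitz in the supremum norm. It is *coherent* if it is also positively homogeneous. We write $\rho(F)$ for its value at a law $F$.

A *loss function* is a convex, nondecreasing, left-continuous function $\ell:\mathbb R\to(-\infty,\infty]$ with $\ell(0)=0$ and $\ell(t)<0$ for $t<0$. The corresponding *shortfall risk measure* [8, 5] is
$$\rho_\ell(Z)=\inf\{u: E\ell(Z-u)\le 0\}.$$
The *expectiles* correspond to $\ell(t)=\max\{t,\lambda t\}$ with $\lambda\ge1$, and they include the mean. The *entropic* measures $\gamma^{-1}\log Ee^{\gamma Z}$ correspond to $\ell(t)=e^{\gamma t}-1$ with $\gamma>0$. The *worst case* corresponds to $\ell=\infty$ on $(0,\infty)$.

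An MDP has a finite state set $\mathbb X$, finite action sets $A(x)$, transition probabilities $p(x'|x,a)$, and an initial state $x_0$. For a horizon $N$, the total cost is $Z=\sum_{t=0}^{N-1}c_t(x_t,a_t,x_{t+1})$. Discounting is the case $c_t=\beta^tc$. The MDP has *cost bound* $K$ if $\sum_t\max|c_t|\le K$. As in [6], the objective is
$$\rho^*=\min_{\pi\in\Pi_H}\rho(Z;x_0,\pi),\tag{1}$$
where $\Pi_H$ is the set of nonrandomized history-dependent policies.

## 2. RISK-AUGMENTED STATE FORMULATION AND MAIN RESULTS

A *scheme* for horizon $N$ consists of a set $\mathbb Y$ of risk levels, an initial level $y_0\in\mathbb Y$, a terminal function $v:\mathbb Y\to[-\infty,\infty]$, and sets $B_t(y,p,c)$ of nature's moves. Here $p=(p_1,\dots,p_m)$ lists the positive probabilities of one transition and $c=(c_1,\dots,c_m)$ lists its costs. A move $(y_1,\dots,y_m,\Phi)$ assigns a level to each successor and specifies a function $\Phi:[-\infty,\infty]^m\to[-\infty,\infty]$. The scheme is fixed before the MDP is given.

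For a given MDP, let $x'_1,\dots,x'_m$ be the successors of $(x,a)$, and let $(p,c)$ be the corresponding one-step data at time $t$. The scheme defines $V_N(x,y)=v(y)$ and
$$Q_t(x,y,a)=\sup_{(y_1,\dots,y_m,\Phi)\in B_t(y,p,c)}\Phi\big(V_{t+1}(x'_1,y_1),\dots,V_{t+1}(x'_m,y_m)\big),\tag{2}$$
$$V_t(x,y)=\min_{a\in A(x)}Q_t(x,y,a).\tag{3}$$
It is *$\varepsilon$-accurate* on a class of MDPs if $|V_0(x_0,y_0)-\rho^*|\le\varepsilon$ on this class. It is *exact* if $V_0(x_0,y_0)=\rho^*$ for all MDPs.

The last-step criterion $Q_{N-1}$ depends only on $(y,p,c)$, and we denote it by $q_y(p,c)$. A scheme is *quasiconvex* if every $\Phi$ is nondecreasing and every $q_y(p,\cdot)$ is quasiconvex. It is *convex* if, in addition, all these functions are finite and convex on $\mathbb R^m$.

For example, the equations of [4, 6] have $\mathbb Y=[0,1]$, $y_0=\alpha$, and $v=0$. Nature chooses levels with $\sum_ip_iy_i=y$, and $\Phi(v_1,\dots,v_m)=\sum_ip_i(y_ic_i+v_i)$, divided by $\alpha$ at time 0. This scheme is convex. So is any finite-valued robust MDP on $\mathbb X\times\mathbb Y$ in which nature chooses transition weights, penalties, and next levels from sets depending only on $(t,y,p)$.

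THEOREM 2.1. *For a risk measure $\rho$, the following statements are equivalent.*

*(a) $\rho$ is a shortfall risk measure.*

*(b) For every $N$ there is an exact quasiconvex scheme with $\mathbb Y=\mathbb R$.*

*(c) For all $K,\varepsilon>0$ there is a quasiconvex scheme for $N=2$, with an arbitrary set $\mathbb Y$, that is $\varepsilon$-accurate on MDPs with cost bound $K$.*

*A coherent risk measure has these properties if and only if it is an expectile or the worst case.*

THEOREM 2.2. *A risk measure has an exact convex scheme for $N=2$ if and only if it is entropic, the mean, or the worst case. In these cases one risk level suffices for every $N$.*

Thus, whenever a risk-augmented robust MDP is exact for all MDPs, the augmentation is unnecessary.

The next theorem places no conditions on $\Phi$ or $q_y$. For $N\ge2$ and $0<\varepsilon\le1$, let $L(\varepsilon,N,K)$ be the least number of risk levels in a scheme that is $\varepsilon$-accurate on MDPs with horizon $N$ and cost bound $K$.

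THEOREM 2.3. *(a) If $\rho=\rho_\ell$ with a finite loss function $\ell$, then $L(\varepsilon,N,K)\le CN/\varepsilon$, where $C$ depends only on $\ell$ and $K$.*

*(b) If a risk measure $\rho$ is not a shortfall risk measure, then there are $K_0,\kappa,\varepsilon_0>0$ such that*
$$L(\varepsilon,N,K)\ge 2^{\kappa/\sqrt\varepsilon}\qquad\text{for all }N\ge2,\ K\ge K_0,\ \varepsilon<\varepsilon_0.$$

*(c) Fix $N\ge2$ and $K\ge2$, and let $\varepsilon\to0$. For $CVaR_\alpha$ with $\alpha\in(0,1)$, $\log L=\Theta(1/\varepsilon)$. There is also a non-shortfall risk measure, independent of $N$ and $K$, for which $\log L=O(1/\sqrt\varepsilon)$.*

Shortfall measures are known to be the convex risk measures whose level sets are closed under mixtures of laws [17, 5]. This property also underlies statistical elicitability, where it singles out the expectiles [18]. Theorems 2.1 and 2.3 show that the same property governs dual dynamic programming. Their main content is necessity, which is proved in Sections 4 and 5.

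## 3. VALUE ITERATION: EXACT AND FINITE SCHEMES

Let $\ell:\mathbb R\to(-\infty,\infty]$ be nondecreasing and left-continuous. Let $W_t(x,u)$ be the minimum of $E\ell(Z_t-u)$ over policies, where $Z_t$ is the cost incurred from time $t$ on, starting at $x$. Ordinary dynamic programming, as in [2], gives
$$W_N(x,u)=\ell(-u),\qquad W_t(x,u)=\min_{a\in A(x)}\sum_ip_iW_{t+1}(x'_i,u-c_i).\tag{4}$$

The exact scheme is obtained by inverting these functions in $u$. Take $\mathbb Y=\mathbb R$, $y_0=0$, $v(y)=\inf\{u:\ell(-u)\le y\}$, and
$$Q_t(x,y,a)=\sup_{\sum_ip_iy_i\ge y}\ \min_i\big\{c_i+V_{t+1}(x'_i,y_i)\big\}.\tag{5}$$
For the nonconvex function $\ell=1_{(0,\infty)}$, this is a version of the quantile recursion of [14, 11].

LEMMA 3.1. *For all real $u$ and $y$, $V_t(x,y)>u$ if and only if $W_t(x,u)>y$. If $\ell$ is a loss function, then the scheme (5) is quasiconvex and exact for $\rho_\ell$.*

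*Proof.* For $t=N$, the equivalence follows from left continuity. Suppose it holds for $t+1$. The inequality $\sum_ip_iW_{t+1}(x'_i,u-c_i)>y$ holds if and only if there are reals $y_i<W_{t+1}(x'_i,u-c_i)$ with $\sum_ip_iy_i\ge y$. By induction, this is equivalent to $Q_t(x,y,a)>u$. Taking the minimum over $a$ proves the equivalence for $t$.

Hence $V_0(x_0,0)=\inf\{u:W_0(x_0,u)\le0\}=\rho^*$. Moreover,
$$\{c:q_y(p,c)\le u\}=\Big\{c:\sum_ip_i\ell(c_i-u)\le y\Big\}$$
is convex. ∎

**Algorithm 1: Finite Horizon Shortfall Value Iteration**

1. Compute $V_N,\dots,V_0$ from (3) and (5). Recover $W_t(x,u)=\inf\{y:V_t(x,y)\le u\}$.
2. Set $u_0=V_0(x_0,0)$.
3. For $t=0,\dots,N-1$, choose an action $a_t$ attaining the minimum in (4) at $(x_t,u_t)$. Observe $x_{t+1}$ and set $u_{t+1}=u_t-c_t(x_t,a_t,x_{t+1})$.

This policy is optimal because $E\ell(Z-u_0)=W_0(x_0,u_0)\le0$. It never observes nature's moves, so it is autonomous in the sense of [6]. For discounted costs, $s_t=u_t/\beta^t$ follows the slope recursion $s'=(s-c)/\beta$ of [6].

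With $\ell(t)=t^+$, Lemma 3.1 and the formula $CVaR_\alpha(Z)=\inf_u\{u+E(Z-u)^+/\alpha\}$ show that the optimal CVaR equals $\inf_y\{V_0(x_0,y)+y/\alpha\}$. This is the method of [1] in other coordinates. It is not a scheme, because the decision maker chooses the initial level. Theorem 2.3 measures the cost of removing that choice.

*Proof of Theorem 2.3(a).* Put $\eta=|\ell(-1)|/(2K+1)$ and $\delta=\eta\varepsilon/(N+1)$. Restrict (5) to
$$\mathbb Y=\delta\mathbb Z\cap[\ell(-2K)-\eta,\ \ell(2K+1)].$$
This set has $O(N/\varepsilon)$ elements, and the resulting values satisfy $\hat V_t\le V_t$.

Let $u_0=\rho^*-\varepsilon$. Under every policy, $E\ell(Z-\rho^*)\ge0$ and $E\ell(Z-K-1)\le\ell(-1)$. Convexity in the shift therefore gives $W_0(x_0,u_0)\ge\eta\varepsilon>N\delta$.

At every pair $(x,u)$ reachable at time $t$ from $(x_0,u_0)$ in (4), we have $W_t(x,u)\in[\ell(-2K),\ell(2K+1)]$. We claim that, at such pairs and for $y\in\mathbb Y$,
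$$W_t(x,u)>y+(N-t)\delta\quad\Longrightarrow\quad\hat V_t(x,y)>u.$$
This holds for $t=N$. For $t<N$ and any action, let $y_i$ be the largest multiple of $\delta$ strictly below $W_{t+1}(x'_i,u-c_i)-(N-t-1)\delta$. Then $y_i\in\mathbb Y$ and $\sum_ip_iy_i\ge y$, so the claim follows by induction. Thus $\rho^*-\varepsilon<\hat V_0(x_0,0)\le\rho^*$. ∎

The next lemma uses functions as risk levels.

LEMMA 3.2. *Let $\varphi:\mathbb R\to\mathbb R$ be convex, nondecreasing, and affine on $(-\infty,-1]$ and on $[1,\infty)$, with $\varphi(0)=0$ and $\varphi(t)\ge t$. Let $\rho(Z)=\inf_u\{u+E\varphi(Z-u)\}$. For fixed $N$ and $K$, $\log L=O(1/\varepsilon)$. If $\varphi$ has a 1-Lipschitz derivative, then $\log L=O(1/\sqrt\varepsilon)$.*

*Proof.* Define $W_t$ by (4) with $\ell=\varphi$. Let $\mathcal W$ consist of all minima of finitely many functions $u\mapsto E\varphi(Z-u)$ with $|Z|\le K$. It contains every $W_t(x,\cdot)$.

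The difference of two members of $\mathcal W$ is constant on each half-line outside $[-K-1,K+1]$. On this interval, the members are uniformly bounded and uniformly Lipschitz. Hence $\mathcal W$ contains a $\delta$-net of size $2^{O(1/\delta)}$ in the supremum norm on $\mathbb R$.

If $\varphi'$ is 1-Lipschitz, then $w(u)-u^2/2$ is concave for all $w\in\mathcal W$. By Bronshtein's theorem [3], uniformly bounded, uniformly Lipschitz concave functions on an interval have $\delta$-nets of size $2^{O(1/\sqrt\delta)}$. The same bound then holds for $\mathcal W$.

Let $\mathbb Y$ consist of the net and the initial level $w_0(u)=-u$. Put $v(w)=\inf_u\{\varphi(-u)-w(u)\}$. At level $w$, nature chooses any $w_1,\dots,w_m$ in the net, and
$$\Phi(v_1,\dots,v_m)=\sum_ip_iv_i+\inf_u\Big\{\sum_ip_iw_i(u-c_i)-w(u)\Big\}.$$
Backward induction gives
$$0\le\inf_u\{W_t(x,u)-w(u)\}-V_t(x,w)\le2\delta(N-t).$$
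For the left inequality, use $V_{t+1}(x'_i,w_i)\le W_{t+1}(x'_i,u-c_i)-w_i(u-c_i)$ for every $u$. For the right one, choose $w_i$ within $\delta$ of $W_{t+1}(x'_i,\cdot)$. Since $\inf_u\{W_0(x_0,u)+u\}=\rho^*$, it remains to take $\delta=\varepsilon/(2N)$. ∎

## 4. SHORTFALL RISK MEASURES: CROSSING CHARACTERIZATION

For a real vector $w$, let $\rho(w)$ be the risk of the uniform law on its coordinates. This value is unchanged when $w$ is permuted or replicated. Averaging over permutations shows that it is at least the mean of $w$. We split vectors into two blocks, $w=(X,Z)$. Inequalities, maxima $\vee$, minima $\wedge$, and addition of constants are coordinatewise.

A *crossing* consists of blocks $X^0,X^1\in\mathbb R^m$ and $Z^0,Z^1\in\mathbb R^n$ such that
$$\rho(X^i,Z^i)<0<\rho(X^i,Z^{1-i}),\qquad i=0,1.\tag{6}$$
If the left inequalities in (6) hold only weakly, subtracting a small constant from all four blocks gives a crossing.

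Absence of crossings is a separability condition related to those studied in decision theory [10]. The separation argument in the next proof is that of Weber [17] and Delbaen et al. [5], adapted to finitely supported laws.

LEMMA 4.1. *A risk measure without crossings is a shortfall risk measure.*

*Proof.* Call a law *accepted* if $\rho\le0$ and *rejected* otherwise. Call it *rational* if its probabilities are rational.

Represent two rational laws by blocks $Z^0,Z^1$ of equal length. Start with $r\ge2$ copies of $Z^0$ and replace them by $Z^1$ one at a time. A switch from accepted to rejected, together with a switch in the opposite direction, would give a crossing. Hence the accepted rational laws and the rejected rational laws are each closed under rational mixtures.

Every finitely supported law can be approximated, from above and from below in stochastic order, by rational laws with the same support. Let $k=\sup\{\max_iw_i:\rho(w)\le0\}$. If $k=0$, then $\rho$ is the worst case on rational laws, and by monotonicity on all laws. Assume $k>0$ and fix $a_0\in(0,k)$.

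Call a finite set $S\subset(-\infty,k)$ *good* if it contains $a_0$ and is the support of an accepted rational law. Every $a<k$ is the largest coordinate of an accepted vector, obtained by subtracting a constant from a suitable accepted vector. By mixing, every finite subset of $(-\infty,k)$ lies in a good set.

On a good set $S$, the accepted and rejected rational laws have disjoint convex hulls, because a feasible rational linear system has a rational solution. Thus there is a nonzero function $\ell_S$ on $S$ with $E_F\ell_S\le0$ for accepted rational $F$ and $E_F\ell_S\ge0$ for rejected rational $F$. Both classes contain laws with full support, so $\ell_S$ takes both signs.

We have $\ell_S(a)>0$ for every positive $a\in S$. Otherwise, mixing the point mass $\delta_a$ with a little mass at a point where $\ell_S<0$ would give an accepted law with positive mean. Normalize $\ell_S(a_0)=1$. This determines $\ell_S$ uniquely, because its zero set in the open simplex is the common boundary of the closures of the two classes. The functions $\ell_S$ are therefore restrictions of one function $\ell$ on $(-\infty,k)$. For laws on this interval,
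$$E_F\ell<0\ \Rightarrow\ \rho(F)\le0,\qquad E_F\ell>0\ \Rightarrow\ \rho(F)>0.\tag{7}$$
These implications extend from rational laws to all finitely supported laws by the approximation above.

Suppose that $\rho((1-\lambda)H+\lambda F)\le\rho((1-\lambda)H+\lambda G)$ for all laws $H$ and all $\lambda\in(0,1)$. Then $E_F\ell\le E_G\ell$. Otherwise, for small $\lambda$, we could choose $H$ so that the expectation of $\ell$ is positive under the first mixture and negative under the second, contrary to (7).

Apply this to $F=\delta_s$ and $G=\delta_t$ with $s<t$, and to $F=\delta_{(s+t)/2}$ and $G=(\delta_s+\delta_t)/2$. It follows that $\ell$ is nondecreasing and midpoint convex, hence convex and continuous. Since $\delta_0$ is accepted and $\ell>0$ on $(0,k)$, we have $\ell(0)=0$. Since $\ell$ takes a negative value, it is negative on $(-\infty,0)$. If $k<\infty$, put $\ell(k)=\ell(k-)$ and $\ell=\infty$ on $(k,\infty)$. Then $\ell$ is a loss function.

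If $u>\rho(Z)$, then $Z-u<k$ and (7) gives $E\ell(Z-u)\le0$. If $u>\rho_\ell(Z)$, then $Z-u<k$ and $E\ell(Z-u)<0$, because this expectation is convex in $u$ and negative for large $u$. Then (7) gives $\rho(Z)\le u$. Hence $\rho=\rho_\ell$. ∎

A risk measure such as CVaR may ignore a whole block, and the next lemma removes this degeneracy. For a given total length, call a block *tolerable* if it can be completed to a vector with $\rho<0$. The tolerable blocks of a given length form an open convex set, which is closed under decreasing coordinates.

LEMMA 4.2. *If there is a crossing, then there is one in which both $X^0\vee X^1$ and $Z^0\vee Z^1$ are tolerable.*

*Proof. Step 1: making the second block small.* Let $a$ be the largest coordinate in a crossing with $Z^0,Z^1\in\mathbb R^n$. Replicate all blocks $r=n+4$ times. One of the two vectors with $\rho<0$ now has at least $r$ coordinates equal to $a$. At this total length, therefore,
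$$\text{every block with at most $n+4$ coordinates, all at most $a$, is tolerable.}\tag{8}$$

In the replicated vector $(X^i,Z^i)$, replace the copies of $Z^i$ by $Z^{1-i}$ one at a time. At some step the risk becomes positive. This gives blocks $U^i$ with $\rho(U^i,Z^i)\le0<\rho(U^i,Z^{1-i})$, where $Z^i$ is a single copy. Subtract a small constant from all blocks and perturb $U^0,U^1$ slightly. We obtain a crossing with coordinates at most $a$, in which all coordinates of $U^0$ and $U^1$ are distinct.

*Step 2: localizing the first block.* Define a continuous map $U(\sigma,\tau)$ on $[0,1]^2$, with $U(0,0)=U^0\wedge U^1$. As $\sigma$ increases, raise the coordinates where $U^0>U^1$, one at a time, to their values in $U^0$. As $\tau$ increases, raise the other coordinates, one at a time, to their values in $U^1$.

The functions $f=\rho(U(\cdot),Z^0)$ and $g=\rho(U(\cdot),Z^1)$ are continuous and nondecreasing, and
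$$f(1,0)<0<f(0,1),\qquad g(0,1)<0<g(1,0).$$
The set $\Gamma=\{f=0\}$ is connected. Indeed, it meets each diagonal $\tau-\sigma=d$ in a segment, which is nonempty exactly when $f\le0$ at the lower end of the diagonal and $f\ge0$ at the upper end. By monotonicity and the displayed signs, each condition defines an interval of $d$. A compact set with connected fibers over an interval is connected.

The set $\Gamma$ meets the edge $\sigma=1$, where $g>0$, and the edge $\sigma=0$, where $g<0$. It therefore contains a point with $g=0$ that is a limit of points of $\Gamma$ with $g>0$. Thus there are a block $U$ and blocks $U'$ arbitrarily close to it such that
$$\rho(U,Z^0)=\rho(U',Z^0)=\rho(U,Z^1)=0<\rho(U',Z^1).\tag{9}$$
Near the selected point of the square, at most four coordinates vary. Let $J$ be the set of the remaining coordinates of $U$. Their values are distinct and are the same in $U$ and $U'$. Let $j\in J$ have the largest value.

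*Step 3: lowering coordinate $j$ strictly lowers the risk of $w=(U,Z^i)$, for $i=0,1$.* Otherwise the directional derivative of $\rho$ at $w$ in the direction $-e_j$ is zero, so some subgradient $\xi\ge0$ has $\xi_j=0$. Interchanging coordinate $j$ with another coordinate $l\in J$ preserves the risk. The subgradient inequality gives $(\xi_l-\xi_j)(w_j-w_l)\le0$, and hence $\xi_l=0$. No change of the coordinates in $J$ can then make the risk negative. This contradicts (8).

*Step 4: moving coordinate $j$ to the second block.* Let $X,X'$ be $U,U'$ without this coordinate, and let $\hat Z^i=(U_j,Z^i)$. By Step 3, $X$ is tolerable. Choose $U'$ close enough to $U$ that $X\vee X'$ is tolerable. Slightly lower the first coordinate of $\hat Z^1$. By (9) and Step 3,
$$\rho(X,\hat Z^1)<0<\rho(X',\hat Z^1).$$

By (8), $\hat Z^0\vee\hat Z^1$ is tolerable. In particular, the convex functions $h\mapsto\rho(X+h,\hat Z^0)$ and $h\mapsto\rho(X'+h,\hat Z^0)$ are negative for very negative $h$. They vanish at zero, so
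$$\rho(X'-h,\hat Z^0)<0<\rho(X+h,\hat Z^0)\qquad\text{for }h>0.$$
For small $h$, the blocks $X'-h,\ X+h,\ \hat Z^0,\ \hat Z^1$ form the required crossing. ∎

LEMMA 4.3. *Let $f$ be convex and Lipschitz on $\mathbb R^m$. Let $P_t$ and $R_t$ be affine in $t\in[0,1]$, with $f(P_t)<0<f(R_t)$. Then $f$ has a unique zero on the segment $[P_t,R_t]$, and this zero is Lipschitz in $t$.*

*Proof.* Put $g_t(r)=f((1-r)P_t+rR_t)$ and $\delta=-\max_tf(P_t)>0$. By convexity, $g_t$ has a unique zero $r_t\in(0,1)$, and $|g_t(r)|\ge\delta|r-r_t|$ on $[0,1]$. Hence $\delta|r_s-r_t|\le|g_t(r_s)-g_s(r_s)|\le C|s-t|$. ∎

The next lemma shows that a choice between two actions can destroy quasiconvexity.

LEMMA 4.4. *If $\rho$ is not a shortfall risk measure, then there are blocks $X^0,X^1,Z^0,Z^1$ and a point $X^*$ of the segment $[X^0,X^1]$ such that $Z^0\vee Z^1$ is tolerable and*
$$\rho(X^i,Z^i)<0<\rho(X^*,Z^i),\qquad i=0,1.\tag{10}$$

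*Proof.* Take the crossing given by Lemmas 4.1 and 4.2. Apply Lemma 4.3 to $f=\rho(\cdot,Z^0)$, with
$$P_0=X^0,\quad P_1=X^0\wedge X^1,\quad R_0=X^0\vee X^1,\quad R_1=X^1.$$
We obtain a Lipschitz curve $\zeta(t)$ of tolerable blocks with $f(\zeta(t))=0$, $\zeta(0)\ge X^0$, and $\zeta(1)\le X^1$.

For tolerable $X$, define
$$\mu(X)=\max\{r\le0:\rho(X,Z^1+r)\le0\}.$$
This function is finite and concave on an open convex set, so it is locally Lipschitz. By (6), $\mu(\zeta(0))<0=\mu(\zeta(1))$. Hence there is $t_0\in(0,1)$ at which $\zeta$ is differentiable and $\mu\circ\zeta$ has a positive derivative. Put $\zeta_0=\zeta(t_0)$ and $d=\zeta'(t_0)$.

For a small $h>0$, we have $\mu(\zeta_0+hd)>\mu(\zeta_0)$. Choose $r$ strictly between these numbers, and put $g=\rho(\cdot,Z^1+r)$. Then $r<0$, $g(\zeta_0)>0$, and $g\le0$ on a ball of some radius $\eta>0$ around $\zeta_0+hd$.

Suppose that $D=\{f\le0\}\cup\{g\le0\}$ is convex. It contains $\zeta_0$, so for $0<s\le h$ it contains the ball of radius $s\eta/h$ around $\zeta_0+sd$. Thus $\zeta(t_0+s)=\zeta_0+sd+o(s)$ is interior to $D$ for small $s>0$. Since $g>0$ near $\zeta_0$, this point is interior to $\{f\le0\}$. But $f$ vanishes there, which is impossible for a convex function that takes a negative value.

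Therefore $D$ is not convex. There are a point of $\{f\le0\}$ and a point of $\{g\le0\}$ with a point between them outside $D$. Take these as the new $X^0,X^1,X^*$, and replace $Z^1$ by $Z^1+r$. Subtracting a small constant from all blocks gives (10). The block $Z^0\vee Z^1$ has not increased, so it remains tolerable. ∎

We now turn these two alternatives into arbitrarily many, each compatible with only one partner.

LEMMA 4.5. *If $\rho$ is not a shortfall risk measure, then there are $K_0,\gamma_0>0$ and fixed block lengths with the following property. For every $n\ge2$, there are blocks $X_1,\dots,X_n$ and $Z_1,\dots,Z_n$, with coordinates in $[-K_0,K_0]$, such that*
$$\rho(X_i,Z_i)=0,\qquad\rho(X_j,Z_i)\ge\gamma_0/n^2\quad\text{for }j\ne i.$$

*Proof.* Take the blocks from Lemma 4.4, and write $X^*=(1-s^*)X^0+s^*X^1$. Bend the segment by setting
$$X(s)=(1-s)X^0+sX^1-\eta s(1-s),\qquad s\in[0,1],$$
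where $\eta>0$ is small enough that $\rho(X(s^*),Z^i)>0$ for $i=0,1$. The function $\rho(X(s),Z)$ is jointly convex in $(s,Z)$. Consequently,
$$\rho(X(s),Z^0)>0\ \text{ for }s\ge s^*,\qquad\rho(X(s),Z^1)>0\ \text{ for }s\le s^*.\tag{11}$$

The function $f(Z)=\min_s\rho(X(s),Z)$ is convex and Lipschitz. It is negative on $[Z^0,Z^1]$, and by (11) it is positive at $\bar Z=Z^0\vee Z^1$. Lemma 4.3, with $R_t=\bar Z$, gives a continuous curve $Z(t)\le\bar Z$ with $f(Z(t))=0$, $Z(0)\ge Z^0$, and $Z(1)\ge Z^1$.

Since $\bar Z$ is tolerable, there are $M,\delta>0$ with $\rho(X(s)-M,Z(t))\le-\delta$ for all $s,t$. Also, $\rho(X(s),Z(t))\ge0$. Convexity gives
$$\rho(X(s)+r,Z(t))\ge\delta r/M\qquad\text{for }r\ge0.\tag{12}$$

Let $s$ attain the minimum in $f(Z(t))$, so that $\rho(X(s),Z(t))=0$. For every $s'$,
$$\frac{X(s)+X(s')}2=X\Big(\frac{s+s'}2\Big)+\frac{\eta(s-s')^2}4.$$
Convexity and (12) imply
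$$\rho(X(s'),Z(t))\ge\frac{\delta\eta}{2M}(s-s')^2.\tag{13}$$

The minimizer $s=s(t)$ is thus unique, and hence continuous in $t$. By (11), $s(0)<s^*<s(1)$. Choose $t_i$ with $s(t_i)=s(0)+(s(1)-s(0))\,i/n$, and put $X_i=X(s(t_i))$ and $Z_i=Z(t_i)$. The lemma follows from (13). ∎

## 5. TWO-STEP PROBLEMS: NECESSITY AND LOWER BOUNDS

A *lottery* is a finite list of probabilities and costs. For $p\in(0,1)$ and finite nonempty sets $\mathcal F,\mathcal G$ of lotteries, define an MDP $T(\mathcal F,\mathcal G)$ as follows. The initial state has one action, which costs nothing and leads to states 1 and 2 with probabilities $p$ and $1-p$. The actions at states 1 and 2 are the lotteries in $\mathcal F$ and $\mathcal G$, respectively. Each lottery leads to absorbing states with zero costs. After rescaling the lottery costs, this MDP can be written with stationary costs and any discount factor in $(0,1]$.

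Its optimal value and the value computed by a scheme are
$$\rho^*=\min_{F\in\mathcal F,\,G\in\mathcal G}\rho(pF+(1-p)G),$$
$$V_0(x_0,y_0)=\sup_{(y_1,y_2,\Phi)\in B}\Phi\Big(\min_{F\in\mathcal F}q_{y_1}(F),\ \min_{G\in\mathcal G}q_{y_2}(G)\Big),\tag{14}$$
where $B$ does not depend on $\mathcal F$ or $\mathcal G$. For $N>2$, (14) holds with $q_y$ denoting $Q_1$, which again depends only on the level and the lottery. We regard blocks as uniform lotteries, and take $p$ to be the relative length of the first block.

*Proof of Theorem 2.1.* Lemma 3.1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails, and take the blocks from Lemma 4.4. The optimal value of $T(\{X\},\{Z^0,Z^1\})$ is
$$h(X)=\min\{\rho(X,Z^0),\rho(X,Z^1)\}.$$
It is negative at $X^0$ and $X^1$, and positive at $X^*$. For a quasiconvex scheme, (14) is a supremum of nondecreasing transformations of quasiconvex functions of $X$. It is therefore quasiconvex in $X$. Its error is at least $h(X^*)/2$ at one of the three points, so (c) fails.

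Finally, let $\rho_\ell$ be coherent. Its accepted laws are those with $E\ell\le0$, and they are closed under positive scaling. Hence $k=\sup\{t:\ell(t)<\infty\}$ is $0$ or $\infty$. The case $k=0$ is the worst case. If $k=\infty$, two-point laws show that $\ell(\lambda t)/\ell(\lambda s)$ does not depend on $\lambda>0$ when $s<0<t$. Letting $\lambda\to0$ gives
$$\frac{\ell(t)}{\ell(s)}=\frac{t\,\ell'(0+)}{s\,\ell'(0-)}.$$
Thus $\ell$ is linear on each half-line, and $\rho_\ell$ is an expectile, as in [17, 5]. Conversely, expectiles and the worst case are coherent. ∎

*Proof of Theorem 2.2.* The listed measures satisfy the tower property. For them, the scheme with one level, $v=0$, and $\Phi(v_1,\dots,v_m)=\rho(\sum_ip_i\delta_{c_i+v_i})$ is convex and exact.

Conversely, suppose that an exact convex scheme exists. By Theorem 2.1, $\rho=\rho_\ell$. Let $k=\sup\{t:\ell(t)<\infty\}$. If $k=0$, then $\rho$ is the worst case, so assume $k>0$. For laws $F,G$ and a deterministic cost $z$, put
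$$f(z)=\rho(pF+(1-p)\delta_z),\qquad g(z)=\rho(pG+(1-p)\delta_z).$$
By (14), $\min\{f,g\}$ is convex.

Let $D$ be the set of points of $(-\infty,k)$ where $\ell$ is differentiable. Suppose that $F,G$ are supported in $D$ and $E_F\ell=E_G\ell\ne0$. Choose $z_0\in D$ near zero and $p\in(0,1)$ so that $\ell'(z_0)>0$ and $pE_F\ell+(1-p)\ell(z_0)=0$. Then $f(z_0)=g(z_0)=0$. Since $f$ is Lipschitz, a first-order expansion of the equation defining it gives
$$f'(z_0)=\frac{(1-p)\ell'(z_0)}{pE_F\ell'+(1-p)\ell'(z_0)},$$
and similarly for $g$. Convexity of $\min\{f,g\}$ forces these derivatives to agree. Hence $E_F\ell'=E_G\ell'$.

Fix $s<0<t$ in $D$. For a nonzero $r\in D\cap(s,t)$, take $G=\delta_r$ and take $F$ on $\{s,t\}$ with $E_F\ell=\ell(r)$. The point $(\ell(r),\ell'(r))$ then lies on the line through $(\ell(s),\ell'(s))$ and $(\ell(t),\ell'(t))$. Thus $\ell'=\gamma\ell+\lambda$ almost everywhere on $(s,t)$, with $\gamma\ge0$. Since $\ell(0)=0$ and $s,t$ are arbitrary, $\ell(r)$ is a positive multiple of $e^{\gamma r}-1$ or of $r$ on all of $(-\infty,k)$.

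It remains to exclude $k<\infty$. In that case $\ell(k)$ is finite. Take $p=1/2$, $G=\delta_0$, and $F$ with support $\{-1,k\}$ and $E_F\ell<0$. Then $f=0$ near zero, whereas $g(z)<0$ for $z<0$ and $g(z)\ge0$ for $z\ge0$. Hence $\min\{f,g\}$ is not convex, a contradiction. ∎

The last lemma adapts the fooling-set argument for set disjointness in communication complexity [13].

LEMMA 5.1. *Suppose that lotteries $F_1,\dots,F_n,G_1,\dots,G_n$ have costs in $[-K,K]$. Suppose that $\rho(pF_i+(1-p)G_j)$ equals $r$ for $i=j$ and is at least $r+\gamma$ for $i\ne j$. If $\varepsilon<\gamma/2$ and $N\ge2$, then*
$$L(\varepsilon,N,K)\ge\sqrt{2^n-2}\,/\,n.$$

*Proof.* Fix an $\varepsilon$-accurate scheme. For nonempty $I,J\subset\{1,\dots,n\}$, let $T(I,J)$ have the actions $F_i$, $i\in I$, and $G_j$, $j\in J$.

For a nonempty proper subset $I$, the optimal value of $T(I,I^c)$ is at least $r+\gamma$. Some move $(y_1,y_2,\Phi)$ in (14) therefore gives more than $r+\gamma/2$. Let $i\in I$ and $j\in I^c$ attain the two minima for this move. Give $I$ the label $(y_1,y_2,i,j)$.

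Suppose that two different sets $I,J$ have the same label. We may assume $I\not\subset J$. Then $I\cap J^c\ne\emptyset$, so the optimal value of $T(I,J^c)$ is $r$. In this MDP, the move chosen for $I$ still has the arguments $q_{y_1}(F_i)$ and $q_{y_2}(G_j)$. The computed value therefore exceeds $r+\gamma/2$, contrary to accuracy.

All labels are thus distinct, and $|\mathbb Y|^2n^2\ge2^n-2$. ∎

*Proof of Theorem 2.3(b).* Apply Lemma 5.1 to the blocks from Lemma 4.5, taking the largest $n$ with $\gamma_0/n^2>2\varepsilon$. ∎

*Proof of Theorem 2.3(c).* The upper bound for CVaR is Lemma 3.2 with $\varphi(t)=t^+/\alpha$. For the lower bound, put $b=\min\{\alpha,1-\alpha\}$, $a=\alpha-b/2$, and $\theta=b/(2a)\le1$. For $u\in[0,1]$, let
$$F_u=a\,\delta_{2-\theta u}+b\,\delta_u+(1-a-b)\,\delta_0.$$
The upper $\alpha$-tail of $(F_u+F_s)/2$ consists of mass $a/2$ at each of $2-\theta u$ and $2-\theta s$, and mass $b/2$ at $\max\{u,s\}$. Hence
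$$CVaR_\alpha\Big(\frac{F_u+F_s}2\Big)=\frac{2a}\alpha+\frac b{4\alpha}|u-s|.\tag{15}$$
Use the lotteries $F_{i/n}$, $i=1,\dots,n$, at both states. Lemma 5.1 applies with $\gamma=b/(4\alpha n)$ and gives $\log L=\Omega(1/\varepsilon)$.

For the last assertion, take $\varphi(t)=t+t^2/2$ on $[-1,1]$, extended affinely with a continuous derivative. Lemma 3.2 gives $\log L=O(1/\sqrt\varepsilon)$. For $|Z|\le1/2$, this risk measure equals $EZ+\operatorname{Var}(Z)/2$. The laws $\delta_{1/8}$ and $(\delta_{-1/2}+\delta_{1/2})/2$ both have risk $1/8$, while their equal mixture has risk $1/8+1/512$. The sublevel sets of a shortfall measure are closed under mixtures, so this measure is not a shortfall measure. ∎

For $0<\alpha\le1/2$, formula (15) gives explicit bounds on two-step problems with costs in $[0,2]$. The optimal CVaR of $T(\{F_u\},\{F_0,F_1\})$ is $1+\min\{u,1-u\}/4$, so every quasiconvex scheme errs by at least $1/16$ for some $u\in\{0,1/2,1\}$. By Lemma 5.1 with $n=124$, any scheme with accuracy $10^{-3}$ needs more than $10^{16}$ risk levels.

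## 6. REFERENCES

[1] Bäuerle, N., and J. Ott, 2011. Markov Decision Processes with Average-Value-at-Risk Criteria. *Math. Methods Oper. Res. 74: 361-379*.

[2] Bäuerle, N., and U. Rieder, 2014. More Risk-Sensitive Markov Decision Processes. *Math. Oper. Res. 39: 105-120*.

[3] Bronshtein, E.M., 1976. ε-Entropy of Convex Sets and Functions. *Siberian Math. J. 17: 393-398*.

[4] Chow, Y., A. Tamar, S. Mannor, and M. Pavone, 2015. Risk-Sensitive and Robust Decision-Making: a CVaR Optimization Approach. *NIPS 2015: 1522-1530*.

[5] Delbaen, F., F. Bellini, V. Bignozzi, and J.F. Ziegel, 2016. Risk Measures with the CxLS Property. *Finance Stoch. 20: 433-453*.

[6] Ding, R., and E.A. Feinberg, 2022. CVaR Optimization for MDPs: Existence and Computation of Optimal Policies. *ACM SIGMETRICS Perform. Eval. Rev. 50(2): 39-41*.

[7] Feinberg, E.A., and R. Ding. Dynamically Augmented CVaR for MDPs. *arXiv:2211.07288*.

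[8] Föllmer, H., and A. Schied, 2002. Convex Measures of Risk and Trading Constraints. *Finance Stoch. 6: 429-447*.

[9] Godbout, M., and A. Durand, 2025. On the Fundamental Limitations of Dual Static CVaR Decompositions in Markov Decision Processes. *arXiv:2507.14005*.

[10] Grant, S., A. Kajii, and B. Polak, 2000. Decomposable Choice under Uncertainty. *J. Econ. Theory 92: 169-197*.

[11] Hau, J.L., E. Delage, M. Ghavamzadeh, and M. Petrik, 2023. On Dynamic Programming Decompositions of Static Risk Measures in Markov Decision Processes. *NeurIPS 2023; arXiv:2304.12477*.

[12] Kupper, M., and W. Schachermayer, 2009. Representation Results for Law Invariant Time Consistent Functions. *Math. Financ. Econ. 2: 189-210*.

[13] Kushilevitz, E., and N. Nisan, 1997. *Communication Complexity*. Cambridge University Press.

[14] Li, X., H. Zhong, and M.L. Brandeau, 2022. Quantile Markov Decision Processes. *Oper. Res. 70: 1428-1447*.

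[15] Marthe, A., A. Garivier, and C. Vernade, 2023. Beyond Average Return in Markov Decision Processes. *NeurIPS 2023*.

[16] Pflug, G., and A. Pichler, 2016. Time-Consistent Decisions and Temporal Decomposition of Coherent Risk Functionals. *Math. Oper. Res. 41: 682-699*.

[17] Weber, S., 2006. Distribution-Invariant Risk Measures, Information, and Dynamic Consistency. *Math. Finance 16: 419-441*.

[18] Ziegel, J.F., 2016. Coherence and Elicitability. *Math. Finance 26: 901-918*.
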